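# One Gate Too Many: The Complexity of SHAP Intervals for Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the marginals of a product distribution are only known to lie in intervals, the SHAP score of a feature also ranges over an interval. Cifuentes et al. proved that finding its endpoints is NP-hard for decision trees. We determine how far this hardness extends among read-once formulas over ∧, ∨, ¬ and any finite set of further gates. For all such formulas, individual SHAP scores and the range of the expected prediction take polynomial time. We show that SHAP intervals also do if every further gate is itself read-once over ∧, ∨, ¬. Otherwise, unless P = NP, no polynomial-time algorithm improves on the trivial additive error by a constant. This error is 1/2 if all gates are unate, and 1 if some gate is not. The corresponding optimal gaps persist when every marginal is known to be 1/2 up to a polynomially small error. Under the Strong Exponential Time Hypothesis (SETH), one occurrence of any offending gate already makes enumerating the vertices of the uncertainty region an essentially optimal exact algorithm.

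## 1 Introduction

The SHAP score measures the contribution of a feature value to the output of a classifier. It depends on a distribution over entities, which is rarely known exactly. Cifuentes, Bertossi, Pardal, Abriola, Martinez and Romero [3] therefore let a product distribution vary over a hyperrectangle, and study the resulting *SHAP interval* of each feature. They show that its endpoints can be found by visiting all vertices of the hyperrectangle. They also show that this problem, and three related ones, are intractable for decision trees, and hence for decomposable and deterministic Boolean circuits.

Their reduction writes a graph into the classifier, testing each feature in many places. One may hope to do better on models that read each feature once. Such a model is a hierarchy of small decisions (conjunctions, votes, comparisons) over disjoint groups of features. Uncertainty about its expected output is easily handled, by passing intervals from the leaves to the root.

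We show that for SHAP this hope is justified if the decisions can be written as read-once formulas over ∧, ∨, ¬, and, unless P = NP, in no other case.

**Example 1.** Take the null entity. For the classifier $\neg z\wedge(x\vee y)$, the score of $z$ is
$$p_z\Big(\frac{p_x+p_y}{2}-\frac{p_xp_y}{3}\Big).$$
It is nondecreasing in every probability, so its interval is immediate. The running example of [3] is the negated majority of $x,y,z$, where the score of $z$ is
$$p_z\Big(\frac{p_x+p_y}{2}-\frac{2p_xp_y}{3}\Big).$$
Now the effect of $p_x$ changes sign at $p_y=3/4$. We will see that using this gate once, in an otherwise ∧, ∨, ¬ read-once formula, makes SHAP intervals NP-hard.

Our reductions use the fact that the SHAP score is an integral over a parameter $t\in[0,1]$, which we regard as time. We build subformulas that tell the time, and others that keep a bit of the unknown distribution stable as time passes. A formula that reads every feature once can then check a different constraint at each moment, and the score averages the outcomes.

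**Related work.** The closest results are Theorems 5 and 7 of [3], which establish hardness of exact computation. For a known product distribution, SHAP is tractable on decomposable and deterministic circuits [1], and is as hard as computing expectations [15]. Our results show that this equivalence fails badly for intervals. Kara, Olteanu and Suciu [8] relate Shapley values to model counting for classes closed under substituting disjunctions, without uncertainty. Interval-valued scores are also studied by Utkin et al. [13] and by Zhu et al. [17], the latter with efficient algorithms for trees. In both works the uncertainty concerns the outputs of the model. We know of no earlier classification of the problems of [3] by gate set.

We rely on Owen's integral formula [11], on the characterization of read-once functions [6, 9], and on the amplification method of Moore and Shannon [10] and Valiant [14]. Approximating thresholds and staircases by ∧, ∨ trees is a known use of that method [2, 12]. Our addition is to use such formulas to schedule constraints along Owen's integral, together with the storage gadget of Lemma 14.

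**Our contributions.**

1. We classify the five decision problems of [3] on read-once formulas, for every finite gate set containing ∧, ∨, ¬.
2. Assuming P ≠ NP, we find the best constant additive error achievable for SHAP intervals in each case. We also obtain optimal gaps on polynomially small cubes around the uniform distribution.
3. Assuming SETH, we show that every hard problem in the classification needs essentially $2^k$ time for $k$ uncertain marginals, even with at most one gate other than ∧, ∨, ¬.
4. We show that exact maximization is NP-hard for decision trees that accept only two entities.

**Organization.** Section 2 fixes notation, and Section 3 introduces the classifiers and problems. Section 4 contains the results, and Section 5 discusses their limits. Every proof that is sketched or omitted in the main text is given in full in the Appendix.

## 2 Preliminaries

Let $X$ be a finite set of features. An *entity* is a point $e\in\{0,1\}^X$, and the *null entity* is $e_0=(0,\dots,0)$. A *classifier* is a map $M:\{0,1\}^X\to\{0,1\}$.

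We identify every function on $\{0,1\}^X$ with its multilinear extension. Thus, for $\mathbf p\in[0,1]^X$, the number $M(\mathbf p)$ is the acceptance probability when each feature $y$ is independently 1 with probability $p_y$. This identification commutes with substituting classifiers over disjoint features. Moreover, $\partial_xM=M|_{x=1}-M|_{x=0}$.

For $S\subseteq X$, let $\mathbf p^S$ agree with $e$ on $S$ and with $\mathbf p$ elsewhere. The *SHAP polynomial* [3] is
$$\mathit{Shap}_{M,e,x}(\mathbf p)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(|X|-|S|-1)!}{|X|!}\Big(M(\mathbf p^{S\cup\{x\}})-M(\mathbf p^S)\Big).$$

**Proposition 1** (Owen [11]). *For all $M$, $e$, $x$ and $\mathbf p$,*
$$\mathit{Shap}_{M,e,x}(\mathbf p)=(e(x)-p_x)\int_0^1\partial_xM\big(e+t(\mathbf p-e)\big)\,dt.\tag{1}$$

*Proof.* The weight of $S$ equals $\int_0^1(1-t)^{|S|}t^{|X|-1-|S|}dt$. This integrand is the probability of obtaining $S$ when each feature other than $x$ is chosen independently with probability $1-t$. The difference attached to $S$ is $(e(x)-p_x)\,\partial_xM(\mathbf p^S)$. Averaging over $S$ and using multilinearity gives (1). ∎

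## 3 Read-Once Formulas under Distributional Uncertainty

A *gate* is a Boolean function of finite arity.

**Definition 1** (Read-once formulas). For a finite set $B$ of gates, $\mathrm{RO}(B)$ is the class of formulas over $B\cup\{\wedge,\vee,\neg\}$ in which no feature labels two leaves. Formulas in $\mathrm{RO}(\emptyset)$ are called *plain*.

**Definition 2** (Types). A gate is *plain* if it is constant or computed by a plain formula. It is *unate* if negating some of its inputs makes it monotone. The set $B$ has *type I* if all its gates are plain, *type II* if all are unate but not all are plain, and *type III* otherwise.

For example, the majority of three gives type II, while XOR and if-then-else give type III. Throughout, $B$ is fixed. Expanding each gate into its truth table, with shared subcircuits, turns a formula of $\mathrm{RO}(B)$ into a decomposable and deterministic circuit of linear size. Our lower bounds therefore apply to those circuits too.

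An uncertainty region is a rational hyperrectangle $\mathcal I=\prod_{y\in X}[a_y,b_y]\subseteq[0,1]^X$. A feature $y$ is *uncertain* if $a_y<b_y$. We write
$$Q_\delta=[\tfrac12-\delta,\tfrac12+\delta]^X.$$
The *SHAP interval* of $x$ is the image of $\mathcal I$ under $\mathit{Shap}_{M,e,x}$. The problems of [3] receive $M,e,x,\mathcal I$ and ask the following.

- REGION-MAX-SHAP and REGION-MIN-SHAP: does the SHAP interval contain a value at least (respectively, at most) a given rational?
- REGION-AMBIGUITY: does it contain both a positive and a negative value?
- REGION-IRRELEVANCY: does it contain 0?
- FEATURE-DOMINANCE: is the score of $x$ at least that of a second given feature throughout $\mathcal I$?

**Proposition 2.** *For $M\in\mathrm{RO}(B)$, the SHAP score at a rational point, and the range of $M(\mathbf p)$ over $\mathcal I$, are computable in polynomial time.*

*Proof.* The integrand of (1) is a polynomial in $t$ of degree less than $|X|$, and can be computed bottom-up. For the range we propagate intervals, as in [4]. The acceptance probabilities of the inputs of a gate vary independently over intervals, so the extremes of its output occur among constantly many combinations of endpoints. Each endpoint is the value of a subformula at a vertex of $\mathcal I$, and so has polynomial size. ∎

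By [3, Corollaries 4 and 6], the first four problems are thus in NP for $\mathrm{RO}(B)$, and FEATURE-DOMINANCE is in coNP. With $k$ uncertain features, all five can be solved by evaluating scores at the $2^k$ vertices of $\mathcal I$ [3, Proposition 2]. Negating $M$ negates all scores, so we do not treat minima separately.

## 4 Complexity Results

Our main result is the following classification.

**Theorem 3.** *For every finite set $B$ of gates, the problems above have the following complexity on $\mathrm{RO}(B)$. The last row gives, assuming $\mathrm P\ne\mathrm{NP}$, the least constant additive error within which the endpoints of SHAP intervals can be computed in polynomial time.*

| | Type I | Type II | Type III |
|---|---|---|---|
| REGION-MAX-SHAP, REGION-MIN-SHAP | P | NP-complete | NP-complete |
| REGION-AMBIGUITY, REGION-IRRELEVANCY | P | P | NP-complete |
| FEATURE-DOMINANCE | coNP-complete | coNP-complete | coNP-complete |
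| Best additive error | 0 | 1/2 | 1 |

### 4.1 Preliminaries on gates and templates

A *minterm* of a monotone gate is a minimal set of inputs that forces output 1 when set to 1. A *maxterm* is defined in the same way with 0. By a theorem of Gurvich [6] and of Karchmer et al. [9], a nonconstant monotone gate is plain if and only if every minterm meets every maxterm in exactly one input. We need a standard consequence.

**Lemma 4.** *Let $h$ be a gate that is not plain.*

*(a) If $h$ is not unate, then, after reordering its inputs, there are Boolean settings $\mathbf z^+,\mathbf z^-$ with $h(v,\mathbf z^+)=v$ and $h(v,\mathbf z^-)=\neg v$.*

*(b) Some formula $W(u,v,\mathbf z)\in\mathrm{RO}(\{h\})$ computes $u\wedge v$ under one setting of $\mathbf z$, and $u\vee v$ under another. If $h$ is unate, $W$ uses $h$ once.*

*Proof.* If $h$ is not unate, one of its partial derivatives takes both values $1$ and $-1$ at Boolean points. This is (a). In this case $W=h(h(u,\mathbf z_1)\wedge h(v,\mathbf z_2),\mathbf z_3)$ satisfies (b).

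If $h$ is unate, negate inputs to make it monotone, and call the result $W$. Minterms always meet maxterms. Since $W$ is not plain, some minterm $S$ and maxterm $T$ share two inputs $u,v$. Setting $S\setminus\{u,v\}$ to 1 and everything outside $S$ to 0 gives $u\wedge v$. Setting $T\setminus\{u,v\}$ to 0 and everything outside $T$ to 1 gives $u\vee v$. ∎

Under these two settings, $\partial_uW$ equals $v$ and $1-v$, respectively. We next show that the SHAP score can average over any list of settings.

**Definition 3** (Template). A *template* is a formula $\Phi(u,\mathbf v,\mathbf z)\in\mathrm{RO}(B)$, with *data inputs* $v_1,\dots,v_k$ and *control inputs* $z_1,\dots,z_L$, where $L\geq 1$, together with a list of settings $\zeta^1,\dots,\zeta^m\in\{0,1\}^L$. Its *mean* is the multilinear polynomial
$$\mu(\mathbf v)=\frac1m\sum_{j=1}^m\partial_u\Phi(\mathbf v,\zeta^j).$$

An *instantiation* of the template replaces $u$ by $\neg x$, and every other input by a plain formula over fresh features. It is a classifier $M\in\mathrm{RO}(B)$ with no new gates from $B$. By (1),
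$$\mathit{Shap}_{M,e_0,x}(\mathbf p)=p_x\,J(\mathbf p),\qquad\text{where}\quad J(\mathbf p)=-\int_0^1\partial_xM(t\mathbf p)\,dt.\tag{2}$$
The function $J$ takes values in $[-1,1]$ and does not depend on $p_x$.

**Theorem 5.** *Let $0<\varepsilon<1$ be rational.*

*(a) For fixed $\varepsilon$ there is $c>0$ such that, given a template, one can compute in polynomial time an instantiation and a positive $\delta\le\min\{\varepsilon,|X|^{-c}\}$ with the following property. The minimum and maximum of $J$ over $Q_\delta$ are within $\varepsilon$ of the minimum and maximum of $\mu$ over $\{0,1\}^k$.*

*(b) In time polynomial in the size of the template and $1/\varepsilon$, one can compute an instantiation that keeps the data inputs as features and has the following property. If these features have probabilities $\mathbf q\in[0,1]^k$ and all others have probability $1/2$, then*
$$\Big|J-\int_0^1\mu(t\mathbf q)\,dt\Big|\le\varepsilon.$$
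*The formulas substituted for the control inputs depend only on $k$, $\varepsilon$ and the list.*

*Sketch of the proof.* Cut $[0,1]$ into short epochs, and each epoch into $m$ slots. Replace each control input by a *clock*, a formula that follows the setting $\zeta^j$ during the $j$-th slot of every epoch. If the data inputs barely change during an epoch, the integrand in (2) averages to $\mu$ there. This gives (b).

For (a), replace each data input by a *cell*, which amplifies a perturbation of size $\delta$ into a bit. The difficulty is that two requirements compete. Slots must last much longer than $\delta$, since the clocks are also perturbed. Hence, during an epoch, the input probabilities $tp_y$ of a cell drift by much more than the signal it must detect. We first cancel this drift with a partition of unity, and then amplify. The remaining drift stays small because Valiant's amplifier has size $o(\delta^{-4})$, with a polynomial margin. ∎

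### 4.2 Complexity of REGION-MAX-SHAP

We begin with the upper bounds. Additive error 1 is always achieved by answering 0.

**Proposition 6.** *For $B$ of type I, SHAP intervals are computable in polynomial time. For $B$ of type I or II, one can determine in polynomial time which of $[0,1]$ and $[-1,0]$ contains all scores of $x$ for the entity $e$. In particular, additive error $1/2$ is achievable.*

*Proof.* For type I, rewrite $M$ as a plain formula or a constant. If $x$ disappears, its score is 0. Otherwise apply the chain rule along the path from $x$ to the root. An ∧-gate whose other input is $F$ contributes the factor $F$, an ∨-gate contributes $1-F$, and a negation contributes $-1$. Up to sign, $\partial_xM$ is therefore a plain formula or the constant 1.

It follows that the integral in (1) is monotone in each $p_y$, in a direction that can be read from the formula. Its extremes lie at two known vertices. Combining them with the two endpoints for $p_x$, four scores determine the interval.

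If all gates are unate, each factor in the chain rule has a fixed, known sign. So does $e(x)-p_x$, and hence so does (1). ∎

On $Q_\delta$, every score has absolute value at most $1/2+\delta$. The next theorem thus says that, beyond type I, it is hard to tell a SHAP interval that is almost a point from one that is almost as long as possible.

**Theorem 7.** *Let $h$ be a gate that is not plain. Put $\lambda=0$ if $h$ is unate, and $\lambda=-1/2$ otherwise. For every $0<\varepsilon<1/4$ there is $c>0$ such that the following is NP-hard. Given $M\in\mathrm{RO}(\{h\})$, a feature $x$ and $0<\delta\le|X|^{-c}$, distinguish between these cases for the SHAP interval of $x$, with entity $e_0$ and region $Q_\delta$:*

- *its lower endpoint is within $\varepsilon$ of $\lambda$, and its upper endpoint is within $\varepsilon$ of $1/2$;*
- *both endpoints are within $\varepsilon$ of $\lambda$.*

*The number of occurrences of $h$ depends only on $h$ and $\varepsilon$. If the interval for $p_x$ is changed to $[1,1]$, the statement holds with $2\lambda$ and $1$ in place of $\lambda$ and $1/2$.*

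*Sketch of the proof.* We express a gap version of 3-SAT through tests of two kinds: a disjunction must hold, or a conjunction must fail. A single plain formula computes any of these disjunctions and conjunctions under a suitable control setting, and Lemma 4 supplies the choice between holding and failing. Multiplying the outcomes on constantly many independent copies widens the gap. Theorem 5(a) then turns the template into a classifier. ∎

For exact hardness, a much simpler formula of type III suffices. It is also a decision tree of linear size, so it sharpens [3, Theorem 5].

**Proposition 8.** *REGION-MAX-SHAP is NP-hard for the classifiers $\neg(x\oplus w)\wedge\neg y_1\wedge\dots\wedge\neg y_n$, each of which accepts exactly two entities.*

A classifier that accepts at most one entity is plain, so Proposition 6 applies to it.

### 4.3 Related problems

**Proposition 9.** *For $B$ of type I or II, REGION-AMBIGUITY and REGION-IRRELEVANCY are in P.*

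*Proof.* By Proposition 6, no feature is ambiguous. For irrelevancy, note that for $0<t<1$ the support of the product distribution $e+t(\mathbf p-e)$ consists of the entities that agree with $e$ on $Z(\mathbf p)=\{y:p_y=e(y)\}$. Since $\partial_xM$ does not change sign, (1) vanishes exactly when $x\in Z(\mathbf p)$ or $\partial_xM$ vanishes on this support. Enlarging $Z(\mathbf p)$ preserves this condition. It therefore suffices to evaluate the score at the point of $\mathcal I$ closest to $e$. ∎

Cifuentes et al. point out that it is unclear how to express a prescribed multilinear polynomial as a SHAP polynomial [3, Section 4.2]. Up to scaling, translation and a small error, one gate is enough.

**Theorem 10.** *Let $h$ be a gate that is not plain. Let $P(q_1,\dots,q_k)$ be a nonzero multilinear polynomial, given by its monomials with integer coefficients in unary, and let $0<\varepsilon<1$ be rational. The following can be computed in time polynomial in the size of $P$ and $1/\varepsilon$.*

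*(a) A formula $M\in\mathrm{RO}(\{h\})$ that uses $h$ once, and integers $m\ge1$ and $\kappa$, such that*
$$|2m\,\mathit{Shap}_{M,e_0,x}-\kappa-P(\mathbf q)|\le\varepsilon.$$
*If $h$ is not unate, then $\kappa=0$.*

*(b) A plain formula $M$ and an integer $m\ge1$ such that*
$$|2m\,(\mathit{Shap}_{M,e_0,x}-\mathit{Shap}_{M,e_0,x'})-P(\mathbf q)|\le\varepsilon.$$

*Both bounds hold for all $\mathbf q\in[0,1]^k$, where $k$ designated features have probabilities $\mathbf q$ and all others have probability $1/2$.*

Recall that SETH [7] asserts that for every $\rho>0$ there is a clause width at which satisfiability of CNF formulas with $k$ variables cannot be decided in time $O((2-\rho)^k)$.

**Corollary 11.** *Each problem marked complete in Theorem 3 remains hard for formulas with at most one gate from $B$. Under SETH, none of these restricted problems can be solved in time $(2-\rho)^k$ times a polynomial in the input size, for any $\rho>0$. Here $k$ is the number of uncertain features.*

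*Proof.* Let $\varphi$ be a CNF formula of fixed width with $k$ variables and at least one clause, in which no clause repeats a variable. As in [3, Theorem 3], let $F_\varphi$ be the multilinear polynomial that counts falsified clauses, and put $P=1-2F_\varphi$. The maximum of $P$ on $[0,1]^k$ is 1 if $\varphi$ is satisfiable, and at most $-1$ otherwise. Its minimum is always at most $-1$.

Apply Theorem 10 with $\varepsilon=1/2$, and let $\mathbf q$ range over $[0,1]^k$. In (a), the score reaches $\kappa/(2m)$ if and only if $\varphi$ is satisfiable. If $h$ is not unate, then $\kappa=0$. In that case the score takes both signs, and hence also the value 0, when $\varphi$ is satisfiable, and is always negative otherwise. In (b), $x'$ dominates $x$ if and only if $\varphi$ is unsatisfiable. All these reductions take polynomial time and create exactly $k$ uncertain features. ∎

*Proof of Theorem 3.* The upper bounds are in Section 3 and Propositions 6 and 9. Hardness of the decision problems is Corollary 11. Finally, an algorithm with constant additive error below $(1-2\lambda)/2$ would separate the two cases of Theorem 7 with $p_x=1$, for small enough $\varepsilon$. This threshold is $1/2$ for a unate gate that is not plain, and $1$ for a gate that is not unate. ∎

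## 5 Conclusions

Unless P = NP, the gates ∧, ∨, ¬ are as much as read-once formulas can afford if SHAP intervals are to be computed efficiently. Adding any gate that increases their expressive power rules out every nontrivial constant additive guarantee. Comparing two features is hard even without such a gate.

**Depth.** The formulas of Theorem 7 are large, and their depth is unbounded. We make no inapproximability claim for bounded depth or for decision trees. It would be interesting to know the best error for read-once formulas with a fixed number of alternations.

**Size of the region.** The exponent $c$ in Theorem 7 is small and depends on $\varepsilon$, and we have not tried to optimize it. The SETH bound counts uncertain features, and its reduction adds polynomially many features with known marginals. We leave open whether it also holds in terms of the total number of features.

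## A Appendix

Whenever a formula is used several times, each copy has fresh inputs.

### A.1 Complete proofs from Section 4.1

We need three auxiliary results. The first is a version of Valiant's construction [14]. We prove it because the exponent matters.

**Lemma 12** (Amplifiers). *Let $0<\eta\le\theta\le1/2$ be rationals with $\eta\le1/4$. There is a monotone plain formula $A$ with $O(\theta^{-1}\eta^{-7/2})$ leaves such that*

- *$A(\mathbf s)\le\eta$ whenever all $s_i\le\theta-\eta$;*
- *$A(\mathbf s)\ge1-\eta$ whenever all $s_i\ge\theta+\eta$.*

*It can be built in time polynomial in $1/\eta$ and the bit sizes of $\theta$ and $\eta$.*

*Proof.* Write $\bar H(s)=H(s,\dots,s)$, and let $\gamma=(\sqrt5-1)/2$.

We first move the threshold to $\gamma$ with a chain of gates, as in [16]. For every $g\in[0,1]$ and $D\ge1$ there is a monotone plain $H$ with $D$ leaves and $|\bar H(\theta)-g|\le(1-\theta)^{D-1}$. This is trivial for $D=1$. For larger $D$, if $g\le\theta$, take $y\wedge H'$, where $H'$ approximates $g/\theta$. Otherwise take $y\vee H'$, where $H'$ approximates $(g-\theta)/(1-\theta)$. The error is multiplied by $\theta$ or by $1-\theta$, and $\theta\le1-\theta$.

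Choosing a rational $g$ within $\eta/8$ of $\gamma$ and $D=O(\theta^{-1}\log(1/\eta))$, we get $|\bar H(\theta)-\gamma|\le\eta/4$. Every monotone Boolean function satisfies the Moore–Shannon inequality [10]
$$s(1-s)\bar H'(s)\ge\bar H(s)(1-\bar H(s)).$$
So $\bar H'\ge3/4$ wherever $\bar H\in[1/4,3/4]$. As $\gamma\pm\eta/2$ lie in this range,
$$\bar H(\theta-\eta)\le\gamma-\eta/2,\qquad \bar H(\theta+\eta)\ge\gamma+\eta/2.$$

Now repeatedly feed four copies of the current formula into $(y_1\wedge y_2)\vee(y_3\wedge y_4)$. Each round applies the increasing map $f(s)=2s^2-s^4$, which satisfies
$$f(s)-s=s(1-s)(s-\gamma)(s+1/\gamma),\qquad f'(\gamma)=6-2\sqrt5>3/2.$$
Thus points below $\gamma$ move monotonically to 0, and points above it move monotonically to 1.

On a fixed neighbourhood of $\gamma$ we have $f'\ge3/2$, so both values leave that neighbourhood within $\lceil\log_{3/2}(2/\eta)\rceil$ rounds. Constantly many further rounds bring them within $1/8$ of 0 and 1. From then on, a distance $d$ to the limit becomes at most $4d^2$, so $\lceil\log_2\log_2(1/\eta)\rceil$ more rounds make it at most $\eta$.

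Monotonicity extends these bounds to unequal $s_i$. Since $\log_{3/2}4<3.42$, the number of leaves is $O(\theta^{-1}\eta^{-3.42}\log^3(1/\eta))=O(\theta^{-1}\eta^{-7/2})$. ∎

In the next two lemmas, $1/\delta$ is an integer.

**Lemma 13** (Clocks). *Given bits $b_1,\dots,b_N$ and $\delta\le1/(4N)$, one can build in time polynomial in $1/\delta$ a plain formula $C$ such that*
$$|C(t\mathbf p)-b_i|\le2N\delta$$
*for all $\mathbf p\in Q_\delta$, all $i$, and all $t\in[\frac{i-1}N+4\delta,\frac iN-4\delta]$.*

*Proof.* For $1\le j\le N$, let $A_j$ be the amplifier with $\theta=j/(2N)$ and $\eta=\delta$. Put
$$C=\bigvee_{j:\,b_j=1}(A_{j-1}\wedge\neg A_j),$$
omitting $A_0$. If all bits are 0, put $C=A_N$.

Every feature satisfies $|tp_y-t/2|\le\delta$. At the times considered, each copy of $A_j$ therefore outputs the truth value of "$t>j/N$", except with probability at most $\delta$. If no copy errs, $C$ outputs $b_i$. There are at most $2N$ copies. ∎

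**Lemma 14** (Cells). *Fix $0<\alpha<1$. For all sufficiently small $\delta$, one can build in time polynomial in $1/\delta$ a plain formula $V$ with the following properties.*

*(i) For each $b\in\{0,1\}$ there is $\mathbf p\in Q_\delta$ such that $|V(t\mathbf p)-b|\le\delta$ for all $t\in[\alpha,1]$.*

*(ii) For every $\mathbf p\in Q_\delta$ and all $t,t'\in[\alpha,1]$ with $|t-t'|\le\delta^{9/10}$,*
$$|V(t\mathbf p)-V(t'\mathbf p)|\le\delta^{1/10}.$$

*Proof.* Let $\ell=\lceil8/\alpha\rceil\lceil\log_2(1/\delta)\rceil$. For each $\sigma\in\{0,1\}^\ell$, let $T_\sigma$ be a conjunction of $\ell$ literals over fresh features, whose $i$-th literal is positive exactly when $\sigma_i=1$. Define
$$G=\bigwedge_\sigma\neg T_\sigma,\qquad U(t)=\sum_\sigma T_\sigma(t\mathbf p).$$
Let $A$ be the amplifier with $\eta=\delta$ and a rational $\theta$ within $\delta$ of $\exp(-1)$. We obtain $V$ by putting a copy of $G$ at every leaf of $A$. Its size is $\delta^{-O(1/\alpha)}$.

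*The formula $G$ hardly depends on time.* If all $p_y=1/2$, the binomial theorem gives $U(t)=(t/2+1-t/2)^\ell=1$. Moving to any $\mathbf p\in Q_\delta$ multiplies the probability of each literal by a factor in $[1-2\delta,1+2\delta]$. For small $\delta$, we therefore have $|U(t)-1|\le4\ell\delta$ on all of $[0,1]$.

Markov's inequality for polynomials states that $\max|g'|\le2\ell^2\max|g|$ on $[0,1]$ whenever $\deg g\le\ell$. Applied to $U-1$, it gives $|U'|\le8\ell^3\delta$.

For $t\ge\alpha$, every literal has probability at most $1-\alpha/4$, so $T_\sigma(t\mathbf p)\le\exp(-\alpha\ell/4)\le\delta^2$. Using $-s-s^2\le\ln(1-s)\le-s$ for $0\le s\le1/2$, and $U\le2$, we obtain
$$|G(t\mathbf p)-\exp(-U(t))|\le2\delta^2.\tag{3}$$
Hence $G(t\mathbf p)\in[1/4,1/2]$ for $t\ge\alpha$ and small $\delta$. Also, for $t,t'$ as in (ii),
$$|G(t\mathbf p)-G(t'\mathbf p)|\le8\ell^3\delta^{19/10}+4\delta^2.\tag{4}$$

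*Proof of (i).* Choose every $p_y\in\{1/2\pm\delta\}$ so as to favour the literal in which $y$ occurs. For $t\ge\alpha$, this multiplies the probability of each literal by at least $1+\alpha\delta$. So $U(t)\ge1+\alpha\ell\delta$. The opposite choice gives $U(t)\le(1-\alpha\delta)^\ell\le1-\alpha\ell\delta/2$.

As $\delta\to0$, we have $\alpha\ell\to\infty$ and $\ell\delta\to0$. By (3), for small $\delta$ the two choices give $G(t\mathbf p)\le\exp(-1)-2\delta$ and $G(t\mathbf p)\ge\exp(-1)+2\delta$, respectively, for all $t\in[\alpha,1]$. Make the same choice in every copy of $G$ and apply Lemma 12.

*Proof of (ii).* The copies of $G$ may now have different parameters, so we bound the whole gradient of $A$. Under the product distribution $\mathbf s$, the functions $(y_i-s_i)/\sqrt{s_i(1-s_i)}$ are orthonormal. The inner product of $A$ with the $i$-th of them is $\sqrt{s_i(1-s_i)}\,\partial_iA(\mathbf s)$. By Bessel's inequality,
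$$\sum_is_i(1-s_i)\,\partial_iA(\mathbf s)^2\le1.$$
Since $A$ has $O(\delta^{-7/2})$ leaves, Cauchy–Schwarz gives $\sum_i|\partial_iA(\mathbf s)|=O(\delta^{-7/4})$ whenever all $s_i\in[1/4,1/2]$. By the mean value theorem and (4),
$$|V(t\mathbf p)-V(t'\mathbf p)|=O(\ell^3\delta^{19/10-7/4})=O(\ell^3\delta^{3/20}).$$
This is at most $\delta^{1/10}$ for small $\delta$. ∎

**Proof of Theorem 5.** Let $K\ge4m$ be an integer, and put $\delta=K^{-10}$ and $N=mK^9$. Divide $[0,1]$ into $K^9$ equal epochs, and each epoch into $m$ equal slots. Replace the control input $z_l$ by the clock $C_l$ whose bit in the $j$-th slot of every epoch is $\zeta^j_l$.

Assume that the clock features have probabilities within $\delta$ of $1/2$. Let $v_i(t)$ be the value at $t\mathbf p$ of the formula replacing $v_i$. Then
$$J(\mathbf p)=\int_0^1\partial_u\Phi\big(\mathbf v(t),C_1(t\mathbf p),\dots,C_L(t\mathbf p)\big)\,dt.$$
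Suppose that, for some $\alpha\in[0,1)$, each $v_i(t)$ varies by at most $1/K$ on every epoch contained in $[\alpha,1]$. We claim that
$$\Big|J(\mathbf p)-\int_0^1\mu(\mathbf v(t))\,dt\Big|\le2\alpha+\frac{22m(k+L)}K.\tag{5}$$

Both $\partial_u\Phi$ and $\mu$ are multilinear with values in $[-1,1]$, and so are 2-Lipschitz in each coordinate. We compare the two integrals in three steps.

1. Replace each clock by its intended bit. The times within $4\delta$ of a slot boundary have measure at most $8N\delta=8m/K$, and Lemma 13 applies at all other times. The cost is at most $(16m+4mL)/K$.
2. Discard the epochs not contained in $[\alpha,1]$. Their total length is at most $\alpha+1/K$, so the cost is at most $2\alpha+2/K$.
3. In every remaining epoch, and in both integrals, freeze $\mathbf v(t)$ at the left endpoint of the epoch. The cost is at most $4k/K$.

After these steps, the integrals agree on each remaining epoch by the definition of $\mu$. Adding the costs proves (5).

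For (b), we have $v_i(t)=tq_i$. Apply (5) with $\alpha=0$ and $K=\lceil22m(k+L)/\varepsilon\rceil$.

For (a), take $\alpha=\varepsilon/8$. Let $K$ be the larger of $\lceil48m(k+L)/\varepsilon\rceil$ and a constant for which Lemma 14 applies. Replace each data input by a cell. An epoch has length $\delta^{9/10}$, and $1/K=\delta^{1/10}$, so Lemma 14(ii) gives (5) for every $\mathbf p\in Q_\delta$. Since $\mu$ attains its extremes at Boolean points,
$$\min\mu-\varepsilon\le J(\mathbf p)\le\max\mu+\varepsilon\qquad\text{for all }\mathbf p\in Q_\delta.$$

Conversely, let $\mathbf b\in\{0,1\}^k$. The cells have disjoint features, so Lemma 14(i) provides $\mathbf p\in Q_\delta$ with $|v_i(t)-b_i|\le\delta$ for all $i$ and all $t\ge\alpha$. For this point,
$$|J(\mathbf p)-\mu(\mathbf b)|\le4\alpha+\frac{22m(k+L)}{K}+2k\delta\le\varepsilon.$$

Finally, $\delta\le\varepsilon$. Since $k,L\le K$, the number of features is at most $\delta^{-O(1/\varepsilon)}$. Hence $\delta\le|X|^{-c}$ for some $c>0$ depending only on $\varepsilon$. ∎

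### A.2 Complete proofs from Section 4.2

**Proof of Theorem 7.** We may assume that $\varepsilon$ is rational. Consider CNF formulas in which every clause has three literals on distinct variables, and every variable occurs in exactly five clauses. Feige [5] shows that, for some constant $0<\beta_0<1$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least a $\beta_0$ fraction of the clauses. Let $\varphi$ be such an instance, with $n$ clauses.

*Tests.* Introduce a bit $v_{jl}$ for the $l$-th literal of clause $j$. For each clause $j$ there is a *clause test*, passed when $v_{j1}\vee v_{j2}\vee v_{j3}$ is true. For each pair of complementary literal occurrences there is a *conflict test*, passed when $v_{jl}\wedge v_{j'l'}$ is false. In a conflict test, $j\ne j'$. There are at most $7n$ tests in total.

Let $\pi(\mathbf v)$ be the fraction of tests passed by a Boolean vector $\mathbf v$, and put $\beta=\beta_0/7$. The zero vector fails every clause test, so $\pi(\mathbf 0)\le1-\beta$. If $\varphi$ is satisfiable, marking the true literals gives $\pi=1$.

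Conversely, suppose that $\mathbf v$ fails $F$ tests. Switch off one bit in each failed conflict test. The literals still marked are consistent and meet at least $n-F$ clauses. If $\varphi$ is unsatisfiable, it follows that $F\ge\beta_0n$, so $\pi\le1-\beta$ everywhere.

*Selecting a test.* Consider the plain formula
$$R=\bigwedge_{j=1}^n\Big(z_j\vee\bigvee_{l=1}^3(v_{jl}\wedge z_{jl})\Big).$$
Given a test, set $z_j=0$ exactly for the clauses it involves, and $z_{jl}=1$ exactly for the bits it involves. Then $R$ computes the disjunction or conjunction of that test.

Let $d$ be the arity of $h$, and fix $r$ with $2d(1-\beta)^r\le\varepsilon/2$. The list of our template has one setting for each $r$-tuple of tests, and so has polynomial length.

*The unate case.* Take copies $R_1,\dots,R_r$ of $R$, with data inputs $\mathbf v^1,\dots,\mathbf v^r$. With $W$ from Lemma 4, put
$$\Phi_0=u,\qquad\Phi_i=W(\Phi_{i-1},R_i,\mathbf z_i),\qquad\Phi=\Phi_r.$$
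For a given tuple, let $R_i$ select the $i$-th test. Let the $i$-th copy of $W$ compute ∧ if this is a clause test, and ∨ if it is a conflict test. By the chain rule, $\partial_u\Phi$ is the indicator that all $r$ tests are passed. Thus $\mu=\prod_i\pi(\mathbf v^i)$ at Boolean points.

*The non-unate case.* Let $T=\bigwedge_{i=1}^rh(R_i,\mathbf z_i)$. For a given tuple, let $R_i$ select the $i$-th test. Set $\mathbf z_i$ to $\mathbf z^+$ for a clause test, and to $\mathbf z^-$ for a conflict test. The average of $T$ over all tuples is then $\prod_i\pi(\mathbf v^i)$.

Define $\Phi=h(u,F_1,\dots,F_{d-1})$, where $F_l$ is

- a copy of $T$, if $(z^+_l,z^-_l)=(1,0)$;
- a negated copy of $T$, if $(z^+_l,z^-_l)=(0,1)$;
- a control input that is always set to $z^+_l$, if $z^+_l=z^-_l$.

In each setting, all copies of $T$ use the same tuple. If they all output 1, then $\partial_u\Phi=1$. If they all output 0, then $\partial_u\Phi=-1$. At Boolean points, $\partial_u\Phi$ is therefore at most $-1$ plus twice the number of copies that output 1. Consequently, $\mu\le-1+2d(1-\beta)^r$ whenever $\pi\le1-\beta$ on the data inputs of every copy of $R$. Also, $\mu=1$ whenever $\pi=1$ on all of them.

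*Conclusion.* In both cases, $\mu\ge2\lambda$ everywhere and $\mu(\mathbf 0)\le2\lambda+\varepsilon/2$. The maximum of $\mu$ is 1 if $\varphi$ is satisfiable, and at most $2\lambda+\varepsilon/2$ otherwise.

Apply Theorem 5(a) with accuracy $\varepsilon/2$. The minimum of $J$ over $Q_\delta$ is within $\varepsilon$ of $2\lambda$. Its maximum is within $\varepsilon$ of 1 if $\varphi$ is satisfiable, and within $\varepsilon$ of $2\lambda$ otherwise. By (2), this is the claim for $p_x=1$. On $Q_\delta$, the score differs from $J/2$ by at most $\delta\le\varepsilon/2$, which gives the main claim. ∎

**Proof of Proposition 8.** We reduce from PARTITION: given positive integers $a_1,\dots,a_n$ in binary, with $n\ge2$, decide whether some signed sum $\sum_i\pm a_i$ is zero. Put $A=\sum_ia_i$ and $s=1/(4n)$, and define
$$b=\frac{\int_0^1t(1-st)^{n-1}dt}{\int_0^1t^2(1-st)^{n-1}dt}.$$
We have $b>1$ because $t>t^2$ on $(0,1)$, and $b\le2$ because $3/4\le(1-st)^{n-1}\le1$.

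Take the null entity, $p_x=1$, $p_w=b/2$ and $p_{y_i}=s+d_i$. By (1), the score of $x$ is
$$\int_0^1(1-bt)\prod_i(1-st-td_i)\,dt=\sum_{j=0}^n\kappa_jE_j(\mathbf d),$$
where $E_j$ is the $j$-th elementary symmetric polynomial and
$$\kappa_j=\int_0^1(1-bt)(-t)^j(1-st)^{n-j}dt.$$
Here $|\kappa_j|\le1$, and $\kappa_1=0$ by the choice of $b$.

We also have $\kappa_2<0$. Indeed, $\omega(t)=(1-bt)\,t\,(1-st)^{n-1}$ has integral zero, and changes from positive to negative at $1/b$. The function $\tau(t)=t/(1-st)$ is strictly increasing. Therefore
$$\kappa_2=\int_0^1\big(\tau(t)-\tau(1/b)\big)\,\omega(t)\,dt<0.$$

Let $\rho=\min\{s/A,\ |\kappa_2|/(8A^3)\}$, and let $d_i$ range over $[-\rho a_i,\rho a_i]$. The terms with $j\ge3$ contribute at most
$$\sum_{j\ge3}\frac{(\rho A)^j}{j!}\le(\rho A)^3\le\frac{|\kappa_2|\rho^2}8$$
in absolute value. Up to this error, the score at the vertex $d_i=\pm\rho a_i$ is
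$$\kappa_0+\frac{|\kappa_2|\rho^2}2\Big(\sum_ia_i^2-\Big(\sum_i\pm a_i\Big)^2\Big).$$
A nonzero signed sum has square at least 1, and the maximum is attained at a vertex. So the score reaches $\kappa_0+|\kappa_2|\rho^2\big(\frac12\sum_ia_i^2-\frac14\big)$ if and only if some signed sum is zero. All numbers involved are rationals computable in polynomial time. ∎

### A.3 Complete proofs from Section 4.3

**Proof of Theorem 10.** Write $P(\mathbf v)=\sum_Sa_Sv_S$, where $v_S=\prod_{i\in S}v_i$. The plain formula $R=\bigwedge_{i=1}^k(v_i\vee z_i)$ computes $v_S$ when $z_i=0$ exactly for $i\in S$.

For each $S$, our list has $(|S|+1)|a_S|$ entries in which $R$ computes $v_S$. We call them positive or negative according to the sign of $a_S$. Let $m$ be the length of the list. The multiplicities are chosen because
$$\int_0^1(|S|+1)\prod_{i\in S}(tq_i)\,dt=\prod_{i\in S}q_i.$$

(a) If $h$ is unate, take $\Phi=W(u,R,\mathbf z')$. Let $W$ compute ∧ on positive entries and ∨ on negative ones, so that $\partial_u\Phi$ is $v_S$ or $1-v_S$, respectively. Let $\kappa$ be the number of negative entries.

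If $h$ is not unate, take $\Phi=h(u\wedge R,\mathbf z')$. Use $\mathbf z^+$ on positive entries and $\mathbf z^-$ on negative ones, so that $\partial_u\Phi$ is $v_S$ or $-v_S$. Let $\kappa=0$.

In both cases,
$$\int_0^1\mu(t\mathbf q)\,dt=\frac{\kappa+P(\mathbf q)}m.$$
Apply Theorem 5(b) with accuracy $\varepsilon/m$. Since $p_x=1/2$, the score is $J/2$, and the bound follows.

(b) Take the plain formula
$$\big((\neg x\wedge z)\vee(\neg x'\wedge z')\big)\wedge R,$$
with $(z,z')=(1,0)$ on positive entries and $(z,z')=(0,1)$ on negative ones. We view it as a template in two ways. In the first, $\neg x$ plays the role of $u$, and $x'$ is an additional data input. In the second, $x$ and $x'$ exchange roles. The two means are
$$\frac1m\sum_{a_S>0}(|S|+1)\,a_S\,v_S\qquad\text{and}\qquad\frac1m\sum_{a_S<0}(|S|+1)\,|a_S|\,v_S.$$
Apply Theorem 5(b) to both with accuracy $\varepsilon/(2m)$. They have the same list and the same number of data inputs, so they yield the same classifier $M$. Setting $p_x=p_{x'}=1/2$ and subtracting the two estimates proves the claim. ∎
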